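# Flat but Sharp: Simulating Low-Temperature Attention with Normalized Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing queries and keys confines their dot products to $[-1,1]$. This stabilizes training, but it appears to rule out sharp, content-dependent attention. We show that such attention can be recovered at subpolynomial cost. Consider a softmax head on $n$ tokens with polylogarithmic dimension and logits of magnitude up to $B\le\exp(\mathrm{polylog}\,n)$. Suppose its relative positional encoding (RPE) is absent or takes polylogarithmically many values. Then $O(\log B)$ layers of normalized softmax heads, with token-wise maps in between, reproduce it on every input to inverse-polynomial error. All their unmasked attention weights are within a constant factor of uniform. The number of heads, the head dimension and the number of bits of precision are each $\exp((\log n)^{o(1)})$.

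We also determine the optimal size among fixed-point simulators that compute each key and value from its own token, as ours does. Let $B=n^\alpha$. Without RPE, for $0<\alpha\le1$ and any fixed number $L$ of layers, the optimal size is $B^{1/L+o(1)}$. With a worst-case RPE and $0<\alpha\le1/8$, it is $B^{1+o(1)}$ even when depth is unrestricted.

## 1 Introduction

Large attention logits are a source of instability. Luo et al. [10] studied this for kernelized attention, where the variance of the random features grows exponentially with the squared norms of the queries and keys. They proposed to normalize both to unit length, and to let an unbounded relative positional encoding (RPE) supply the sharpness that is lost. They also noted a possible weakness of this design. Sharpness that comes from RPE ignores the content of the tokens, so the normalized model may be less expressive than a vanilla Transformer.

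Other theoretical work supports this concern. With bounded logits, a single token has influence $O(1/n)$ [7], and the attention distribution disperses as $n$ grows [17]. Exactly uniform attention needs exponentially more width than content-dependent attention on a retrieval task [4]. The usual remedy is to enlarge the logits again. Chiang and Cholak [6] scale them by $\log n$. Yang et al. [18] simulate hard attention with a temperature that depends on the gap between the best score and the others. For general queries and keys with $p$ bits per coordinate, that gap can be $2^{-\Theta(p)}$.

These results leave the basic question open. Are large logits a resource in their own right, or can a slightly larger model do without them? We know of no earlier way to replace an arbitrary head with logit range $B$ by a normalized model of size $B^{o(1)}$.

In this paper, we give such a replacement. If a head has polylogarithmic dimension and its RPE takes polylogarithmically many values, then logits as large as $\exp(\mathrm{polylog}\,n)$ can be removed at size $\exp((\log n)^{o(1)})$. Size counts heads, head dimension and bits of precision together. The simulator never forms a sharp distribution, whether from content or from position. It obtains sharpness from cancellation between nearly uniform heads.

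The main step rewrites one equation with large coefficients as a disjoint union of equations with small coefficients. We borrow it from additive combinatorics. Guessing carries and summing squares goes back to Behrend [5] and was used for weight reduction in [1, 2]. Iterating the step is the idea of Rankin [14]; see also [8].

We then ask what limits the simulation. Our lower bounds concern fixed-point simulators whose keys and values are computed token by token. This class contains our construction, every one-layer normalized Transformer, and stacks of normalized cross-attention layers over independently encoded tokens. Within it, our tradeoff between depth and size has the optimal exponent for $B=n^\alpha$ with $\alpha\le1$. The restriction on the RPE is also necessary: for some RPE, the size must be polynomial at every depth, even if the simulator has unbounded RPE of its own. In this class, large content logits are therefore cheap to remove when they act alone, and can be expensive to remove when they compete with large positional biases.

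## 2 Preliminary

### 2.1 Attention with Relative Positional Encoding

Token $j\in\{1,\dots,n\}$ carries an input $x_j=(q_j,k_j,v_j)$, with $q_j,k_j\in\mathbb R^d$ and $v_j\in[-1,1]$. Vector values can be treated one coordinate at a time. The *target head* outputs

$$
z_i=\frac{\sum_{j=1}^n e^{\langle q_i,k_j\rangle+b_{j-i}}\,v_j}{\sum_{j=1}^n e^{\langle q_i,k_j\rangle+b_{j-i}}}. \tag{1}
$$

We call the head *$B$-bounded* if its inputs range over $\|q_j\|,\|k_j\|\le\sqrt B$ and every bias $b_u$ lies in $[-B,B]\cup\{-\infty\}$. We assume that $b_0$ is finite and that $n,B\ge2$. The head is *causal* if $b_u=-\infty$ for $u>0$. Average-hard attention on integer scores is approximated to error $\varepsilon$ by multiplying the scores by $\ln(2n/\varepsilon)$, so it is covered as well.

Let $\kappa(b)$ be the number of distinct integers $\lfloor b_u\rfloor$ with $b_u$ finite. Without RPE, $\kappa(b)=1$, and this remains true under causal or sliding-window masking. For the bucketed RPE of T5 [13], $\kappa(b)$ is at most the number of buckets. In general, $\kappa(b)=O(B)$.

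### 2.2 Normalized Simulators

We add a start token without data at position $0$. A *normalized head* returns at position $i$ the number

$$
o=\frac{\sum_{j=0}^n c_{j-i}\,e^{\langle\phi,\psi_j\rangle}g_j}{\sum_{j=0}^n c_{j-i}\,e^{\langle\phi,\psi_j\rangle}}. \tag{2}
$$

Here the query $\phi$ and the keys $\psi_j$ are unit vectors in $\mathbb R^D$, and $g_j\in[-1,1]$. The weights $c_u\ge0$ are the exponentials of the head's own RPE. They are arbitrary, provided that no row vanishes. Queries and keys of norm less than one can be padded to unit norm using two extra coordinates.

A *simulator* consists of $L$ layers with $H$ normalized heads in total. It works as follows.

1. Token $i$ keeps a state, initially $(i,x_i)$. Its query in each head is an arbitrary function of its current state.
2. The key and the value of token $j$ in each head are arbitrary functions of $(j,x_j)$.
3. After each layer, token $i$ receives every head output with an absolute error of at most $2^{-P}$, where $P\ge1$ is an integer. It updates its state by an arbitrary function.

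It is an *$\varepsilon$-simulator* if the final state of each token $i$ specifies $z_i$ to within $\varepsilon$, for every input and every choice of the errors in item 3. We always take $0<\varepsilon\le1/2$. As in [15], token-wise maps are free and precision is charged: the *size* is $HDP$.

Every simulator is a Transformer with normalized self-attention, because the residual stream can retain $x_j$. Item 2 thus strengthens our upper bound, and it restricts the scope of our lower bounds when $L\ge2$.

A simulator is *flat* if all its weights $c_u$ lie in $[1,2]$, except that $c_u=0$ for $u>0$ when the target is causal. Any two unmasked attention weights in a row then differ by a factor of at most $2e^2$.

Throughout, $\log$ has base two, implied constants are absolute unless a parameter is declared fixed, and

$$
p=\lceil\log(Bnd/\varepsilon)\rceil,\qquad N=dp .
$$

## 3 Recovering Sharp Attention after Normalization

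We first show how several normalized heads imitate one head with moderately large logits. We then reduce very large logits to moderate ones, and combine the two steps with a search for the largest logit. All proofs are in Appendix A.

### 3.1 Normalized Heads Can Extrapolate the Temperature

The first lemma is a quantitative form of a standard finite-difference argument from approximation theory [12].

**Lemma 1.** *Let $A\ge1$ and $E\ge11A$ be integers. There are reals $\alpha_0,\dots,\alpha_E$ with $\sum_h|\alpha_h|\le(2eA)^E$ such that*

$$
\Big|e^{At}-\sum_{h=0}^E\alpha_he^{ht/E}\Big|\le2^{-E}\qquad\text{for all }t\in[-1,1].
$$

So a logit range $A$ can be bought with about $A$ heads and $A\log A$ bits. This is affordable when $A$ is polylogarithmic. For $A=B$, the cost is exponential in the bit length of the queries and keys.

### 3.2 Large Logits Can Be Traded for Carries

A dot product is a polynomial in the bits of the query and the key. It has few monomials, but their coefficients are large. Write $\|F\|$ for the sum of the absolute values of the coefficients of a polynomial $F$. When counting monomials, we always include the constant one.

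**Lemma 2 (Weight reduction).** *Let $F$ be an integer polynomial with at most $M$ monomials and $\|F\|<2^w$, where $w\ge2$. Let $r\ge1$ be an integer and put $\ell=2\lceil w^{1/r}\rceil$. There are $T\le(3M)^{2^r\ell}$ integer polynomials $G_1,\dots,G_T$ such that, on Boolean inputs, every $G_t$ is nonnegative and*

$$
\mathbf 1[F=0]=\sum_{t=1}^T\mathbf 1[G_t=0].
$$

*Each $G_t$ has at most $M^{2^r}$ monomials and satisfies $\|G_t\|\le512\,\ell^2M^{2^{r+1}}$.*

Each indicator $\mathbf 1[G_t=0]$ is close to $e^{-\lambda G_t}$ for a moderate $\lambda$, and Lemma 1 applies to that exponential. One normalized layer can therefore sum over the tokens whose rounded score equals a number chosen by the querying token.

### 3.3 Flat Attention Simulates Sharp Attention

It remains to find out which scores matter. Algorithm 1 does so at successively finer resolutions.

> **Algorithm 1: Sharp attention from flat heads, at token $i$**
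>
> 1. Start with an interval that contains all logits.
> 2. In each layer, group the tokens by rounded bias and rounded content score. Use Lemmas 1 and 2 to test which groups near the current interval are nonempty.
> 3. Move to the highest nonempty group and shrink the interval by a factor $\lceil B^{1/L}\rceil$.
> 4. In the last layer, also sum the softmax weights and the weighted values within each group. Return the ratio of the totals.

**Theorem 3 (Simulation).** *For all integers $L,r\ge1$, every $B$-bounded head has a flat $\varepsilon$-simulator with at most $L$ layers and*

$$
H\le\kappa(b)\,B^{1/L}\,N^{O(2^rp^{1/r})},\qquad D,P\le N^{O(2^r)}.
$$

Take $L=\lceil\log B\rceil$. Choosing $r=\lceil\sqrt{\log p}\,\rceil$ gives part (a) below, and choosing a large constant $r$ gives part (b).

**Corollary 4.** *Suppose that $d$, $\kappa(b)$, $\log B$ and $\log(1/\varepsilon)$ are bounded by a fixed power of $\log n$. Then there are flat $\varepsilon$-simulators with $\lceil\log B\rceil$ layers and either*

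*(a) size $\exp\big(2^{O(\sqrt{\log\log n})}\big)=\exp\big((\log n)^{o(1)}\big)$, or*

*(b) polylogarithmic $D$ and $P$, and $H\le\exp\big(O((\log n)^\delta)\big)$, for any fixed $\delta>0$.*

The corollary extends to whole models. Suppose a Transformer solves a task whenever each head output is accurate to within $\varepsilon$, and its heads satisfy the hypotheses above. Replacing the heads one at a time gives a normalized Transformer that solves the same task. Causal models stay causal.

The construction makes no use of exotic token-wise maps. It needs bit extraction, products of bits, comparisons, exponentials and fixed-point arithmetic. The only position-dependent constant it uses at token $i$ is $b_{-i}$.

## 4 The Limits of Normalization

The two lower bounds below hold for all simulators of Section 2.2, flat or not. In particular, the simulator may use unbounded RPE.

### 4.1 The Tradeoff with Depth Is Optimal

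**Theorem 5.** *Let $d=1$ and $b=0$. Every $L$-layer $\varepsilon$-simulator of the $B$-bounded head satisfies*

$$
H(P+\log n)=\Omega\big(\min(n,B)^{1/L}/L^2\big).
$$

The hard task is to return the value of the last marked token, as in the flip-flop task of [9]. At finite precision, a normalized head is a sum of short integers. We analyze adaptive queries to such sums by round elimination, in the style of [11].

### 4.2 RPE Can Make Normalization Costly at Every Depth

Theorem 3 spends separate heads on every bias level. The next result shows that this can be unavoidable.

**Theorem 6.** *For all $n$ and $B$, there is a $B$-bounded head with $d=1$ and finite biases such that every $\varepsilon$-simulator of it, with any number of layers, satisfies*

$$
HD(P+\log n)=\Omega\big(\min(B/\log n,\ n^{1/8})\big).
$$

The target must find the one key whose large score cancels its large negative bias. A key cannot tell which score achieves this, because the answer differs between querying positions. A query cannot describe the answer for all keys at once. The simulator's RPE does know the answer, but it can only multiply a token's contribution by a constant. This preserves every linear relation among the contributions of different scores. We use these relations to hide the decisive token from all layers at once.

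Theorems 3, 5 and 6 together determine the exponents.

**Corollary 7.** *Fix $\alpha>0$ and let $B=n^\alpha$, $d\le\mathrm{polylog}\,n$ and $n^{-O(1)}\le\varepsilon\le1/2$. The least size of an $\varepsilon$-simulator is as follows.*

| Target head | Layers | Range | Least size |
|---|---|---|---|
| No RPE | fixed $L$ | $\alpha\le1$ | $B^{1/L+o(1)}$ |
| No RPE | unrestricted | any $\alpha$ | at most $\exp((\log n)^{o(1)})$ |
| Worst-case RPE | unrestricted | $\alpha\le1/8$ | $B^{1+o(1)}$ |

### 4.3 More Analyses

**Precision is necessary.** Let $b=0$ and $B\ge\ln n+3$. Then every $\varepsilon$-simulator has $H2^P=\Omega(n)$. To see this, fix $i$ and scale the weights $c_{j-i}$ of each head to sum to one. Some token $j\notin\{0,i\}$ has weight at most $H/(n-1)$ in every head. Changing $x_j$ moves each head output by $O(H/n)$, for any query. If this is below $2^{-P}$, the errors can conceal the change. Yet token $j$ can dominate (1) with either value $\pm1$. This is how our results fit with the dispersion bounds of [7, 17]: the signal of a single token is weak, and the simulator amplifies it.

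**Normalization and kernelization are different restrictions.** Our simulator uses the exact normalized softmax (2), which the random features of [10] approximate. It needs far more accuracy than a small number of random features provides. We make no claim for the kernelized model, and none about trainability. We also obtain no subquadratic algorithm. The bounded-entry algorithm of [3] assumes logarithmic dimension and inverse-polynomial accuracy, and our heads are outside that regime.

## 5 Conclusion

For heads of polylogarithmic dimension and bit length whose RPE takes few values, normalizing queries and keys costs only subpolynomial size, counting precision. Among simulators with token-wise keys and values, we found the optimal exponent of the tradeoff with depth, and showed that a general RPE can force polynomial size at every depth. Two questions remain open. One is whether the size in Corollary 4 can be made polylogarithmic. The other is whether Theorem 6 holds when keys and values may depend on earlier layers.

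## A Proofs

### A.1 Proof of Lemma 1

Put $y=e^{t/E}-1$. Then $|y|\le2/E$ and

$$
e^{At}=(1+y)^{AE}=\sum_k\binom{AE}{k}y^k .
$$

The $k$-th term has absolute value at most $(2A)^k/k!\le(2eA/k)^k$. For $k>E$ this is at most $2^{-k}$, since $E\ge11A>4eA$. Discarding these terms costs at most $2^{-E}$.

For $k\le E$, expand $y^k$ in the functions $e^{ht/E}$ with $h\le k$. The absolute values of its coefficients sum to $2^k$. Hence

$$
\sum_h|\alpha_h|\le\sum_{k\le E}\frac{(2AE)^k}{k!}\le(2A)^Ee^E.\qquad\square
$$

### A.2 Proof of Lemma 2

**One step.** Let $\beta=2^{\lceil w/\ell\rceil}$. Expand the absolute value of each coefficient of $F$ in base $\beta$, and give the digits the sign of the coefficient. This writes

$$
F=\sum_{u=0}^{\ell-1}\beta^uF_u,\qquad\|F_u\|\le M(\beta-1).
$$

At a Boolean input, $F=0$ if and only if there are integers $\gamma_0,\dots,\gamma_\ell$ with $\gamma_0=\gamma_\ell=0$ and

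$$
F_u+\gamma_u-\beta\gamma_{u+1}=0\qquad(0\le u<\ell). \tag{3}
$$

Indeed, multiplying (3) by $\beta^u$ and summing gives $F=0$. Conversely, if $F=0$, take $\gamma_u=-\sum_{u'\ge u}\beta^{u'-u}F_{u'}$. Equation (3) determines the carries $\gamma_u$ uniquely, and by induction it gives $|\gamma_u|\le M$.

For each of the at most $(3M)^\ell$ carry vectors in this range, define

$$
G_\gamma=\sum_{u=0}^{\ell-1}(F_u+\gamma_u-\beta\gamma_{u+1})^2 .
$$

Then $G_\gamma\ge0$ and $\mathbf 1[F=0]=\sum_\gamma\mathbf 1[G_\gamma=0]$. Each $G_\gamma$ has at most $M^2$ monomials, and

$$
\|G_\gamma\|\le\ell(2M\beta)^2<16\,\ell M^2\,2^{2w/\ell}.
$$

**Iteration.** Apply this step $r$ times with the same $\ell$, each time to all current polynomials. After $k$ steps they have at most $M^{2^k}$ monomials and norm below $2^{w_k}$, where

$$
w_0=w,\qquad w_{k+1}=\frac2\ell\,w_k+\log\big(16\,\ell M^{2^r}\big).
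$$

Since $2/\ell\le\min(1/2,w^{-1/r})$, we get $w_r\le1+2\log(16\,\ell M^{2^r})$. This is the stated bound on $\|G_t\|$. The number of polynomials is at most $\prod_{k<r}(3M^{2^k})^\ell\le(3M)^{2^r\ell}$. $\square$

### A.3 Proof of Theorem 3

Put $\delta=\varepsilon/(100n)$. Let $\xi$ denote bits computed from the state of token $i$, and let $\zeta_j$ denote bits computed from $x_j$.

**Lemma 8.** *Let $F(\xi,\zeta)$ be an integer polynomial with $\|F\|\le2^{O(p)}$. Let $\rho(\xi,\zeta)$ be a real polynomial with $\|\rho\|\le N^{O(1)}$. Suppose both have $N^{O(1)}$ monomials. Let $g_j\in[-1,1]$ be computed from $x_j$. Let $c_u\in[0,1]$, with $c_u=0$ for $u>0$ in the causal case. Then one flat layer with $N^{O(2^rp^{1/r})}$ heads and $D,P\le N^{O(2^r)}$ lets token $i$ compute*

$$
\sum_{j=1}^nc_{j-i}\,\mathbf 1[F(\xi,\zeta_j)=0]\,e^{\rho(\xi,\zeta_j)}g_j \tag{4}
$$

*to within $\delta$.*

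*Proof.* Take $G_1,\dots,G_T$ from Lemma 2, and put $\lambda=\|\rho\|+\ln(3nT/\delta)$. The $G_t$ take nonnegative integer values, so

$$
\Big|\mathbf 1[F=0]\,e^\rho-\sum_te^{\rho-\lambda G_t}\Big|\le Te^{\|\rho\|-\lambda}=\frac\delta{3n}.
$$

Let $A\ge1$ be the least integer with $A\ge\|\rho-\lambda G_t\|$ for all $t$. Then $A\le N^{O(2^r)}$.

Each term of $\rho-\lambda G_t$ has the form $a\,\mu(\xi)\mu'(\zeta)$ for monomials $\mu,\mu'$. Give this term one coordinate. Its query entry is $\mathrm{sign}(a)\sqrt{|a|/A}\,\mu(\xi)$ and its key entry is $\sqrt{|a|/A}\,\mu'(\zeta)$. We obtain vectors of norm at most one and dimension $N^{O(2^r)}$ such that

$$
\rho-\lambda G_t=A\langle\phi_t(\xi),\psi_t(\zeta)\rangle .
$$

Apply Lemma 1 with $E=11A+\lceil\log(3nT/\delta)\rceil$. Up to an error of $2\delta/3$, the sum (4) equals $\sum_{t,h}\alpha_hS_{t,h}(c)$, where

$$
S_{t,h}(c)=\sum_{j=1}^nc_{j-i}\,e^{\langle(h/E)\phi_t(\xi),\,\psi_t(\zeta_j)\rangle}g_j .
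$$

It remains to extract these unnormalized sums from flat heads. Let $\chi_u=1$ for all $u$, or $\chi_u=\mathbf 1[u\le0]$ in the causal case. Then $S_{t,h}(c)=S_{t,h}(\chi+c)-S_{t,h}(\chi)$.

For each $c'\in\{\chi,\chi+c\}$, use two heads with weights $c'$, the queries and keys above, and logit zero at the start token. The first has value $1$ at the start token and $0$ elsewhere. The second has value $0$ at the start token and $g_j$ elsewhere. Their outputs $o_0,o_1$ share a denominator of at most $2+2en\le8n$. Therefore

$$
o_0\ge\frac1{8n},\qquad S_{t,h}(c')=c'_{-i}\,\frac{o_1}{o_0}.
$$

If $2^P\ge16n$, errors of $2^{-P}$ in the outputs change this quotient by $O(n^22^{-P})$. The resulting total error is $O(T(2eA)^En^22^{-P})$, which is at most $\delta/3$ for some $P\le N^{O(2^r)}$. The number of heads is $4T(E+1)$. $\square$

We now prove the theorem. We may assume $L\le\lceil\log B\rceil$, since for larger $L$ the claimed bound changes by at most a factor of two.

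**Quantization.** Round the coordinates of the queries and keys toward zero, to multiples of the largest power of two not exceeding $\varepsilon/(16\sqrt{Bd})$. Every logit moves by at most $\varepsilon/8$, so $z_i$ moves by at most $e^{\varepsilon/4}-1\le\varepsilon/3$.

Write the positive and negative parts of each coordinate in binary. The rounded dot product becomes $\sum_\mu a_\mu\,\mu$. Here $\mu$ ranges over $M=O(dp^2)$ products of a query bit and a key bit, with $M\ge4$ and $|a_\mu|\le B$. Fix $i$. Let $s_j$ be the rounded dot product plus $b_{j-i}$, and let $s^*=\max_js_j\in[-2B,2B]$.

**Classes.** Put $\Theta=\lceil B^{1/L}\rceil$ and $\Delta_l=\Theta^{L-l}$. Then $B\le\Delta_0\le2B^2$ and $\Delta_L=1$. Define the integer polynomial

$$
R_l=\sum_\mu\lfloor a_\mu/\Delta_l\rfloor\,\mu .
$$

In layer $l$, the *class* $(\nu,t)$ consists of the tokens $j$ with $\lfloor b_{j-i}\rfloor=\nu$ and $R_l=t$. Its *height* is $\nu+\Delta_lt$. Every member satisfies

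$$
\text{height}\le s_j\le\text{height}+(M+1)\Delta_l. \tag{5}
$$

To sum over a class, apply Lemma 8 with $F=R_l-t$ and

$$
c_u=e^{b_u-\nu-1}\,\mathbf 1[\lfloor b_u\rfloor=\nu],
$$

setting $c_{-n}=0$. We include the bits of the positive and negative parts of $t$ in $\xi$. Thus token $i$ can choose $t$, while the keys do not depend on it.

If $g_j=1$ and $\rho\ge0$, the sum (4) is zero for an empty class and at least $1/e$ otherwise. So emptiness is decided exactly.

**Search.** Before layer $l$, token $i$ holds a number $\tau$ with

$$
\tau\le s^*\le\tau+(M+1)\Delta_{l-1}.
$$

Initially, $\tau=-2B$ has this property. Put $\Lambda=\ln(12n/\varepsilon)$. In layer $l$, test every class whose height lies in

$$
\big[\,\tau-(M+1)\Delta_l-\Lambda,\ \ \tau+(M+1)\Delta_{l-1}\,\big].
$$

There are at most $\Theta N^{O(1)}$ such classes for each of the $\kappa(b)$ values of $\nu$, and they all have $|t|\le2^{O(p)}$. By (5), they contain every $j$ with $s_j\ge s^*-\Lambda$. Replace $\tau$ by the largest height of a nonempty tested class. By (5) again, the invariant holds for the next layer.

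**Output.** In layer $L$, take $\rho=\sum_\mu(a_\mu-\lfloor a_\mu\rfloor)\mu$. A token in class $(\nu,t)$ then satisfies

$$
e^{s_j}=e^{\nu+t+1}\,c_{j-i}\,e^\rho .
$$

Compute (4) for each tested class, once with $g_j=v_j$ and once with $g_j=1$. Multiply by $e^{\nu+t+1}$, add over the nonempty classes, and return the ratio of the two totals.

The untested tokens have total softmax mass at most $ne^{-\Lambda}=\varepsilon/12$. Omitting them changes the output by at most $\varepsilon/6$. There are at most $n$ nonempty classes, each of height at most $s^*$. So each total has numerical error at most $n\delta e^{s^*+1}\le0.03\,\varepsilon e^{s^*}$, while the true denominator is at least $e^{s^*}$. This changes the ratio by at most $\varepsilon/10$.

The overall error is below $\varepsilon$. Multiplying the number of classes by the cost of Lemma 8 and by $L\le p$ gives the bound on $H$. $\square$

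### A.4 Normalized Heads as Integer Sums

Both lower bounds use one particular admissible choice of errors. Fix the querying position $i$ and put $Q=2^{P+7}n$.

In each head, scale the weights $c_{j-i}$ to sum to one. The denominator of (2) is then at least $1/e$. Round the coordinates of $\phi$ and $\psi_j$ toward zero to multiples of $1/(QD)$, and round $g_j$ toward zero to a multiple of $1/Q$. From these rounded quantities, form

$$
Qe^{\langle\hat\phi,\hat\psi_j\rangle}\hat g_j\qquad\text{and}\qquad Qe^{\langle\hat\phi,\hat\psi_j\rangle},
$$

and round both toward zero to integers. Each integer has magnitude at most $3Q$ and differs from the corresponding unrounded quantity by at most $10$. Multiply both by $\lfloor Qc_{j-i}\rfloor$ and sum over $j$.

After division by $Q^2$, the two sums approximate the numerator and the denominator of (2) to within $(3(n+1)+10)/Q\le2^{-P}/8$. Their ratio is therefore within $2^{-P}$ of $o$. We give this ratio to token $i$.

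Collecting all heads, the output of token $i$ is determined by $x_i$ and the vector

$$
\sum_{j=0}^nu_j(x_j)\in\mathbb Z^{2H},\qquad u_j(x)=\hat c_j\odot f_j(x), \tag{6}
$$

where $\odot$ is the coordinatewise product. This representation has three properties.

- The vector $\hat c_j$ depends only on $i$, $j$, $Q$ and the simulator's RPE.
- The function $f_j$ depends only on $Q$, the rounded queries, and the rounded key and value maps at position $j$.
- The queries of each layer are determined by $x_i$ and the coordinates of (6) that belong to earlier layers.

The entries of $u_j$ have magnitude at most $3Q^2$. Put

$$
m_0=\big\lceil(2H+1)\log(12nQ^2+1)\big\rceil=O(H(P+\log n)).
$$

Call an integer vector *short* if it has at most $2H+1$ coordinates, each of magnitude at most $6Q^2$. In a given dimension, sums of at most $n$ short vectors take at most $2^{m_0}$ values.

### A.5 Proof of Theorem 5

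We may assume $B\ge\max(3,\ln n)$, since otherwise the bound is trivial. Let $T=\lfloor\min(n-1,B/3)^{1/L}\rfloor$ and $i=n$. Set all queries to $\sqrt B$.

An *inactive* token has logit $-B$ and value $0$. An *active* token $j\le T^L$ has logit $3j$ and value $\pm1$. Tokens beyond $T^L$ are inactive. Relative to the last active token, the other active tokens have total weight below $0.06$, and the inactive tokens have total weight below $0.05$. Hence an $\varepsilon$-simulator determines the value of the last active token.

**The hard distribution.** Let $\mathcal D_0$ consist of one active token with a uniform sign. To sample $\mathcal D_l$ on $T^l$ tokens, draw independent blocks $X_1,\dots,X_T$ from $\mathcal D_{l-1}$ and a uniform $t\in\{1,\dots,T\}$. Keep the first $t$ blocks and make the others inactive. The correct answer is that of $X_t$.

Consider randomized algorithms that in each round choose a sum $\sum_ju_j(x_j)$ and learn its value. We require that $u_j(\text{inactive})=0$, that the entries are integers of magnitude at most $6Q^2$, and that at most $2H$ coordinates are used over all rounds. By (6), the simulator is such an algorithm after subtracting known constants.

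**Claim.** *For $1\le l\le L$, an $l$-round algorithm succeeds on $\mathcal D_l$ with probability at most $\frac12+l\sqrt{m_0/T}$.*

Fix the algorithm's randomness. Let $\sigma_t$ be the part of its first sum that comes from block $t$. Put $Y_t=\sum_{t'\le t}\sigma_{t'}(X_{t'})$, with $Y_0=0$. Writing $\mathsf H$ for entropy, independence gives

$$
I(X_t;Y_t)=\mathsf H(Y_t)-\mathsf H(Y_{t-1}).
$$

These terms sum to $\mathsf H(Y_T)\le m_0$. By the inequalities of Pinsker and Jensen, the law of $(X_t,Y_t)$ is within total variation distance $\sqrt{m_0/T}$ of the product of its marginals, on average over $t$. For $l=1$ this proves the claim.

For $l>1$, we build an $(l-1)$-round algorithm for an input $X\sim\mathcal D_{l-1}$.

1. Sample $t$, and sample $Y$ from the law of $Y_t$, independently of $X$. Treat $X$ as block $t$ and $Y$ as the first answer. This determines the second sum $\sigma'$ of the original algorithm.
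2. In a single round, learn $\sigma_t(X)$ and $\sigma'_t(X)$.
3. Sample $X_1,\dots,X_{t-1}$ conditioned on $Y_{t-1}=Y-\sigma_t(X)$. Abort if this event is impossible.
4. Continue the original algorithm. All blocks other than $t$ are now known, so each later sum needs only its restriction to block $t$.

The limits on the entries and on the number of coordinates are preserved. If $(X,Y)$ had the joint law of $(X_t,Y_t)$, this procedure would reproduce a run on $\mathcal D_l$ exactly. So the success probability drops by at most $\sqrt{m_0/T}$, and the claim follows by induction.

The simulator always succeeds, so $T\le4L^2m_0$. $\square$

### A.6 Proof of Theorem 6

A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$. We use the standard counting bound for dissociated sets [16].

**Lemma 9.** *Let $m_0\le m<n$. Scan a list of short vectors of one dimension, and keep a vector whenever it is not a signed sum of those already kept. At most $m$ vectors are kept.*

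*Proof.* Distinct subsets of the kept vectors have distinct sums. Otherwise the last vector in their symmetric difference would be a signed sum of earlier ones. So $m+1$ kept vectors would give $2^{m+1}>2^{m_0}$ different sums. $\square$

**Parameters.** Let $m=\lfloor c\min(B/\log n,n^{1/8})\rfloor$ for a small absolute constant $c>0$. We may assume $m\ge1$. Put

$$
Z=64m,\qquad K=2m^2+2,\qquad\Gamma=16mZ,\qquad\gamma=\ln n+3 .
$$

Let $J=\{1,\dots,K\Gamma\}$, divided into $K$ *groups* of $\Gamma$ tokens. Let

$$
I=\{aK\Gamma:\ 2\le a\le4mZK+2\}.
$$

These positions are $O(m^8)$. For small $c$ they are at most $n$, and also $2Z\gamma\le B$. The sets $I$ and $J$ are disjoint, and the differences $j-i$ for $(i,j)\in I\times J$ are distinct.

**The head and its inputs.** Draw independent uniform thresholds $\theta_{ij}\in\{Z+1,\dots,2Z\}$ for $(i,j)\in I\times J$. Set $b_{j-i}=-\gamma\theta_{ij}$, and set all other biases to $-\gamma$.

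All queries equal $\sqrt B$. Tokens outside $J$ have key and value zero. A token in $J$ holds a symbol

$$
(a,v)\in\Sigma=\{1,\dots,2Z\}\times\{\pm1\},
$$

which stands for the key $\gamma a/\sqrt B$ and the value $v$. We call $a$ its *level*.

For a given row $i\in I$, call a symbol at $j$ *low* if its level is below $\theta_{ij}$. Suppose one token $j$ holds $(\theta_{ij},v)$ and all other tokens of $J$ hold low symbols. Then token $j$ has logit $0$ and all other tokens have logit at most $-\gamma$. Hence

$$
v\,z_i>0.9. \tag{7}
$$

Call a simulator *small* if $C\cdot HD(P+\log n)\le m$, for a large absolute constant $C$. We show that some choice of thresholds admits no small $\varepsilon$-simulator. For a small simulator, $m_0\le m$. Moreover, $m$ bits suffice to describe the rounded queries of all heads. They also suffice to describe the rounded keys and values of all heads for one pair $(j,x)\in J\times\Sigma$. We call the collection of the latter descriptions the *table* of the simulator.

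**Step 1: few levels are exceptional.** Fix $H,D,P$, a table, a tuple of rounded queries, and $j\in J$. These determine $f_j$ on $\Sigma$. Scan the vectors $(1,f_j(x))$ for $x\in\Sigma$ in a fixed order of nondecreasing level, as in Lemma 9. Call a level *exceptional at $j$* if a symbol of that level is kept. There are at most $m$ exceptional levels. Their definition involves neither the thresholds nor the simulator's RPE.

Suppose $\theta_{ij}$ is not exceptional, and let $x^*=(\theta_{ij},v)$ for either sign $v$. Then $(1,f_j(x^*))$ is a signed sum of at most $m$ vectors of low symbols. The first coordinate shows that there is one more positive term than negative terms. Pair the remaining terms and multiply coordinatewise by $\hat c_j$. This gives low symbols $x^0,x^k,\bar x^k$ and a number $m'\le m$ with

$$
u_j(x^*)=u_j(x^0)+\sum_{k=1}^{m'}\big(u_j(x^k)-u_j(\bar x^k)\big). \tag{8}
$$

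**Step 2: one transcript leaves many choices.** Suppose a small $\varepsilon$-simulator exists, and fix $i\in I$. Run it on each input in which all symbols are low. Record the $K$ sums $y_G=\sum_{j\in G}u_j(x_j)$, one for each group $G$. There are at most $2^{mK}$ records. Fix a most frequent one.

The record determines the queries layer by layer, and hence it determines the functions $u_j$. From now on $u_j$ denotes these functions. By induction on the layers, the all-low inputs with this record form exactly the product of the sets

$$
\Omega_G=\Big\{\text{low fillings of }G\text{ with }\sum_{j\in G}u_j(x_j)=y_G\Big\}.
$$

The same induction shows that every filling of $J$, low or not, with

$$
\sum_{j\in J}u_j(x_j)=\sum_Gy_G \tag{9}
$$

produces the same queries and the same output at token $i$.

The product of the densities of the sets $\Omega_G$ is at least $2^{-mK}$. So at least $K/2=m^2+1$ groups have density at least $2^{-2m}$. Call these groups *dense*.

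Call $j\in G$ *free* if every low symbol occurs at $j$ in some member of $\Omega_G$. If $h$ tokens of $G$ are not free, the density of $\Omega_G$ is at most $(1-\frac1{4Z})^h\le2^{-h/(4Z)}$. In a dense group this forces $h\le8mZ=\Gamma/2$.

**Step 3: other groups can cancel a change.** For a dense group $G$, let

$$
V_G=\{u_j(x)-u_j(\bar x):\ j\in G\text{ free},\ x,\bar x\text{ low at }j\}.
$$

This set is symmetric. For every $\eta\in V_G$, some low filling of $G$ has sum $y_G+\eta$. Indeed, choose a member of $\Omega_G$ with $\bar x$ at $j$, and replace that symbol by $x$.

Make $m$ passes over the dense groups, starting each pass with an empty list of vectors. For each group $G$ not yet set aside, check whether $V_G$ contains a vector that is not a signed sum of the list. If it does, append one such vector and set $G$ aside.

By Lemma 9, each pass sets aside at most $m$ groups. So some dense group $G_0$ survives all passes. Every vector of $V_{G_0}$ is a signed sum of the list of each pass. Consequently, any sum of at most $m$ vectors of $V_{G_0}$ can be cancelled by low refillings of the groups set aside: use the groups of pass $k$ for the $k$-th vector.

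Now suppose $j\in G_0$ is free and $\theta_{ij}$ is not exceptional at $j$. Fix a sign $v$ and take the relation (8). Fill every group $G$ from $\Omega_G$, with $x^0$ at $j$. Replace $x^0$ by $x^*=(\theta_{ij},v)$, and cancel the change as above. The resulting input satisfies (9), and all its other symbols are low.

The two signs give two inputs on which the simulator has the same output at $i$. By (7), the target exceeds $0.9$ on one and is below $-0.9$ on the other. This is a contradiction. A small $\varepsilon$-simulator must therefore have the following property.

> $(\ast)$ For every $i\in I$, there are a tuple of rounded queries and a group $G$ such that $\theta_{ij}$ is exceptional at $j$ for at least half of the $j\in G$.

**Step 4: counting.** Fix $H,D,P$ and a table. For a fixed row, tuple of queries and group, the event in $(\ast)$ has probability at most

$$
2^\Gamma(m/Z)^{\Gamma/2}=4^{-\Gamma}.
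$$

There are at most $2^mK\le2^\Gamma$ choices of the tuple and the group. The thresholds of different rows are independent, so $(\ast)$ holds with probability at most $2^{-\Gamma|I|}$.

There are at most $m^3$ choices of $(H,D,P)$, and for each there are at most $2^{m|J||\Sigma|}=2^{4mZK\Gamma}$ tables. Since $|I|=4mZK+1$, the probability that any of them satisfies $(\ast)$ is at most $m^32^{-\Gamma}<1$.

Hence some choice of thresholds admits no small $\varepsilon$-simulator. For that head, every $\varepsilon$-simulator has $HD(P+\log n)>m/C$. $\square$
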